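# Two-Person Games in the Presence of Noise: Min-Max over Lines of Play Is Nearly Optimal in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to decide who wins a two-person win/loss game from noisy evaluations of all the positions in its tree. The tree is finite but otherwise arbitrary, the law of the noise is known, and a decision rule is judged by its worst-case error. A *line rule* gives each leaf a verdict computed only from the evaluations on its own path, and then applies ordinary min-max. We prove that on every tree of depth $k$, some line rule is within a factor $2k+2$ of the best of all rules, and that a maximum flow determines the optimal error to within the same factor. For independent errors of a common probability, such a rule can be found in polynomial time.

The factor improves to 8, whatever the depth, in three settings: on trees whose branching, turn order and noise depend only on the level; on all trees, if the game below a position may depend on the evaluations already drawn; and on all trees, against monotone rules, if the noise is independent and monotone. For trees of the first kind we obtain a necessary and sufficient condition for deeper search to drive the error to zero.

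## 1 Introduction

A game-playing program does not see the true values of the positions it examines. It sees the output of an evaluation function that is sometimes wrong, and it must combine many such outputs into one decision. Shannon's algorithm [Sha50] evaluates the positions at the search horizon and backs the results up by min-max. Nau [Nau83] and Pearl [Pea83] showed that this can amplify the errors, so that a deeper search decides worse. A common response has been to replace min-max, for instance by a product rule [Nau83] or by a rule that tracks error estimates [ZWN18].

Fischer and Paleologou [FP91] asked instead for the best possible decision. They found it for one-person games on complete binary trees with one randomly placed winning leaf. Their rule uses the interior of the tree, through the number of 1's observed along each path. They left two-person games and correlated errors open.

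In this paper we treat two-person games on arbitrary trees, with no prior distribution on the game. We find that min-max is nearly the best way to combine noisy information, provided that it is given the right input. It suffices to judge each line of play separately, from the evaluations along that line, and to apply min-max to the verdicts. On a tree of depth $k$, no rule improves on the best such *line rule* by more than a factor $2k+2$ (Theorem 5). In particular, line rules attain the optimal exponential rate of decay of the error on every family of trees of growing depth. The noise may differ from node to node and may depend on the evaluations of a node's ancestors. The guarantee also survives arbitrary correlation between different lines.

A second argument replaces $2k+2$ by 8. It applies to every tree when Nature may build the game in response to the noise (Theorem 12). For a fixed game, it applies to level-regular trees (Theorem 13), and, under independent monotone noise, to every monotone competitor on every tree (Theorem 16). We also treat the choice of a move, with an additional loss (Theorem 18).

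The closest earlier result is due to Althöfer [Alt90]. His algorithm uses estimates at all nodes and has exponentially small error when the errors are independent and sufficiently rare. Doerr and Lorenz [DL06] analyze min-max itself on arbitrary trees with errors at the leaves. Arias-Castro, Candès, Helgason and Zeitouni [ACHZ08] determine when a path can be detected in a regular tree with Gaussian noise, which is a one-person problem. We know of no earlier result that compares a rule with all other rules on an arbitrary two-person tree.

Several of our tools are borrowed. The hard instances are weighted versions of those of Saks and Wigderson [SW86], and the tests along lines are Wald's [Wal45]. The use of flows and energy follows Lyons's work on percolation [Lyo92]. The exponential bound in the proof of Lemma 9 is modelled on Marchal's sharpening of that work [Mar98].

Our results concern the worst case, and a player who has a particular prior on games may do better by using it. We assume that the law of the noise is known. We do not claim that the rules achieving the factor 8 can be computed efficiently.

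## 2 A Basis of Two-Person Tree Games

Throughout, $T$ is a finite rooted tree with $n$ nodes and depth $k$, and $|v|$ is the depth of node $v$. Each internal node $v$ has an *owner* $o(v)\in\{0,1\}$. Player 1 is Max and player 0 is Min. Leaves have no owner. The degrees, the depths of the leaves and the order of turns are unrestricted.

**Definition 1** A labelling $\lambda:T\to\{0,1\}$ is *proper* if the label of each internal node is the maximum of its children's labels when Max owns it, and the minimum when Min owns it. The *value* of $\lambda$ is the label of the root.

**Definition 2** An *$i$-strategy* is a subtree that contains the root, exactly one child of each of its nodes owned by $i$, and all children of its other nodes.

A proper labelling of value $i$ equals $i$ on all of some $i$-strategy. Conversely, a proper labelling that equals $i$ on the leaves of an $i$-strategy has value $i$.

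**Definition 3** Let $\mathcal X$ be a finite set of evaluations. A *channel* at $v$ specifies a probability distribution $K_v^i(\cdot\mid x)$ on $\mathcal X$ for each label $i$ and each sequence $x$ of evaluations of the proper ancestors of $v$. A *view* $\theta:T\to\mathcal X$ of $\lambda$ is drawn level by level. Given the earlier levels, the evaluations on a level are independent, and $\theta(v)$ has law $K_v^{\lambda(v)}(\cdot\mid x)$. The channels are *memoryless* if they do not depend on $x$.

We assume that all channel probabilities are positive.

**Example 1** In the model of [FP91], $\mathcal X=\{0,1\}$, and each label is flipped independently with probability $p\in(0,1/2)$. We call this *$p$-noise*.

**Definition 4** A *record* $r=(v,x)$ consists of a node $v$ and a sequence $x$ of evaluations of the nodes on the path from the root to $v$, inclusive. It is *complete* if $v$ is a leaf. We write $P_i(r)$ for the probability of observing $x$ when every node on this path has label $i$.

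Ordered by extension, the records form a tree. Its root is an empty record $\emptyset$, for which $P_i(\emptyset)=1$. If $\nu$ is a measure on complete records, then $\nu(s)$ denotes the total mass of the complete records that extend $s$.

**Definition 5** A *rule* is a possibly randomized map from views to $\{0,1\}$. A *line rule* assigns a verdict, 0 or 1, to each complete record. The assignment may be random, but is independent of the game and the view. The rule labels each leaf with the verdict of its observed record, applies min-max, and outputs the value at the root.

The remark after Definition 2 gives the only property of min-max that we need.

**Lemma 1** *If all leaves of some $i$-strategy receive the verdict $i$, then the line rule outputs $i$.*

**Example 2** Fix a leaf $\ell$. Give every node off the path to $\ell$ the label $1-o(v)$, where $v$ is its last ancestor on the path. Call this the *background* of $\ell$. Labelling the whole path 0, or the whole path 1, completes the background to a proper labelling. These two labellings have opposite values and differ at only one leaf. Under $p$-noise, the two error probabilities of a rule that reads only the leaves therefore add up to at least $2p$, however deep the tree is.

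## 3 Game III: Name the Winner

We continue the numbering of [FP91], where Games I and II are one-person games.

**Game III:** Nature chooses a proper labelling $\lambda$, and a view $\theta$ of $\lambda$ is drawn. The player knows $T$, the owners and the channels. She sees $\theta$ and must name the value of $\lambda$.

For a rule $\phi$, let $\alpha_i(\phi)$ be its largest probability of error over labellings of value $i$. Fix costs $w_0,w_1>0$. The *risk* of $\phi$ is $w_0\alpha_0(\phi)+w_1\alpha_1(\phi)$. Let $R$ be the least risk of any rule, and $R_{\rm line}$ the least risk of any line rule.

### 3.1 Probabilistic Analysis of Game III

We first construct random games in which the two values are hard to tell apart.

**Definition 6** A *plan* $a$ gives, for each record $r=(v,x)$ with $v$ internal, a probability distribution $a_r$ on the children of $v$. It is *blind* if $a_r$ depends only on $v$.

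A plan and a value $i$ define a random labelling and view, generated from the root down. The root has label $i$. Once a node $v$ has its label, its evaluation is drawn from its channel, which fixes its record $r$. If $v$ is internal, its children are then labelled as follows.

- If $\lambda(v)=o(v)$, one child is drawn from $a_r$ and labelled $o(v)$. The others are labelled $1-o(v)$.
- Otherwise, all children are labelled $1-o(v)$.

The resulting labelling is proper. We write $\mathbf{prob}_i$ and $\mathbf E_i$ for this experiment.

For $r=(v,x)$, let $A_r$ be the event that every node on the path to $v$ has the same label as the root, and that the evaluations on this path are $x$. Then

$$\pi_i(r):=\mathbf{prob}_i[A_r]=y_i(r)P_i(r),$$

where $y_i(r)$ is the product of the plan's probabilities for the moves that player $i$ makes along $r$. We put $\pi_i(\emptyset)=1$. For a blind plan, $y_i(r)$ depends only on $v$, and we write $y_i(v)$.

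**Lemma 2** *Let $r$ be a complete record with $\pi_0(r),\pi_1(r)>0$. The conditional law of the view given $A_r$ is the same under $\mathbf{prob}_0$ and $\mathbf{prob}_1$.*

**Proof:** The evaluations on the path are fixed by $r$. In both experiments, a child of a path node $v$ that is not itself on the path has label $1-o(v)$. The subtrees of these children are conditionally independent. The law of each depends only on that label and on the evaluations above it. ■

Let $\mu$ be a probability distribution on the complete records with $\pi_0(r),\pi_1(r)>0$. Define

$$Z_i=\sum_r\frac{\mu(r)}{\pi_i(r)}\mathbf 1[A_r],\qquad \mathcal E(a,\mu)=\sum_{i=0}^1\frac{\mathbf E_i[Z_i^2]}{w_i}.\tag{1}$$

We call $\mathcal E(a,\mu)$ the *energy*.

**Lemma 3** *For every rule $\phi$,*

$$\sum_i w_i\,\mathbf{prob}_i[\phi\ne i]\ \ge\ \frac1{\mathcal E(a,\mu)}.$$

**Proof:** By Lemma 2,

$$\sum_i\mathbf E_i\big[Z_i\mathbf 1[\phi\ne i]\big]=\sum_r\mu(r)\big(\mathbf{prob}_0[\phi=1\mid A_r]+\mathbf{prob}_1[\phi=0\mid A_r]\big)=1.$$

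By the Cauchy–Schwarz inequality, the square of the left side is at most $\mathcal E(a,\mu)\sum_iw_i\,\mathbf{prob}_i[\phi\ne i]$. ■

For a record $s=(v,x)$ and a child $u$ of $v$, let $\mu(s,u)$ be the mass of the complete records that extend $s$ through $u$.

**Lemma 4** *We have*

$$\mathbf E_i[Z_i^2]=\sum_s\frac{\mu(s)^2-\sum_u\mu(s,u)^2}{\pi_i(s)},\tag{2}$$

*where $s$ ranges over the nonempty records with $\mu(s)>0$ whose node is not owned by $i$. This includes the complete records.*

**Proof:** Expand the square. The diagonal terms are $\mu(r)^2/\pi_i(r)$.

For $r\ne r'$, the events $A_r$ and $A_{r'}$ can occur together only if $r$ and $r'$ extend a common record $s$ through different children of its node. That node cannot be owned by $i$, since then only one of its children would have label $i$. Given $A_s$, the two events are independent, so their joint probability is $\pi_i(r)\pi_i(r')/\pi_i(s)$. The pair thus contributes $\mu(r)\mu(r')/\pi_i(s)$. Summing over ordered pairs gives (2). ■

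**Definition 7** A *flow* for a blind plan is a nonnegative measure $\nu$ on complete records such that, for every record $s$ including $\emptyset$,

$$\nu(s)\le c(s):=\min\{w_0\pi_0(s),\,w_1\pi_1(s)\}.\tag{3}$$

Let $U$ be the maximum of $\nu(\emptyset)$ over all blind plans and their flows.

The cuts that correspond to these flows are line rules. A *stopping rule* is a set of records, each with a verdict, that contains exactly one initial segment of every complete record. The complete record inherits the verdict of that segment.

A stopping rule is a *Wald rule* if it acts at each node by comparing the likelihood ratio $P_1(s)/P_0(s)$ with two thresholds that depend only on the node. It stops with verdict 1 when the ratio is high, stops with verdict 0 when it is low, and otherwise continues.

**Theorem 5** *For every tree of depth $k$, all channels and all costs,*

$$\frac{U}{2k+2}\ \le\ R\ \le\ R_{\rm line}\ \le\ U.$$

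*The upper bound is achieved by a random stopping rule. For memoryless channels, it is achieved by a random Wald rule.*

**Proof:** For the lower bound, take a blind plan and a flow $\nu$ of mass $U$, and put $\mu=\nu/U$. By (3), $\mu(s)/\pi_i(s)\le w_i/U$ whenever $\mu(s)>0$. Lemma 4 gives

$$\mathbf E_i[Z_i^2]\le\frac{w_i}{U}\sum_{s\ne\emptyset}\mu(s)\le\frac{(k+1)w_i}{U}.$$

Hence $\mathcal E(a,\mu)\le(2k+2)/U$. Because the plan is blind, the whole labelling can be drawn before the view, so $\mathbf{prob}_i[\phi\ne i]\le\alpha_i(\phi)$. Lemma 3 now gives $R\ge U/(2k+2)$.

For the upper bound, consider a finite zero-sum game. The minimizer chooses a stopping rule. The maximizer chooses a 0-strategy $S_0$ and a 1-strategy $S_1$. The payoff is

$$\sum_iw_i\sum_sP_i(s),\tag{4}$$

where the inner sum is over the stopping records that have verdict $1-i$ and whose node is in $S_i$. The empty record counts as belonging to every strategy. If $\lambda$ equals $i$ on $S_i$, then by Lemma 1 the inner sum bounds the probability of error. By the minimax theorem, it therefore suffices to show that each mixed choice of the maximizer has a reply with expected payoff at most $U$.

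Fix such a mixed choice, and let $y_i(v)$ be the probability that $v\in S_i$. These numbers arise from a blind plan. At a node $v$ owned by $i$, the plan chooses child $u$ with probability $y_i(u)/y_i(v)$, and chooses arbitrarily if $y_i(v)=0$. Stopping at $s$ with verdict $1-i$ contributes $w_i\pi_i(s)$ to the expected payoff, so the better verdict contributes $c(s)$. The least cost of stopping at or below $s$ is thus $F(s)$, where $F(s)=c(s)$ for complete records, and otherwise

$$F(s)=\min\Big\{c(s),\ \sum_{s'}F(s')\Big\}.\tag{5}$$

Here $s'$ ranges over the one-step extensions of $s$.

Start with mass $F(\emptyset)$ at the empty record, and split the mass at each record among its one-step extensions in proportion to $F$. The mass reaching $s$ is at most $F(s)\le c(s)$. This is a flow, so $F(\emptyset)\le U$, as required.

Finally, suppose that the channels are memoryless. By induction in (5), $F(s)=F_v(P_0(s),P_1(s))$, where $v$ is the node of $s$, and $F_v$ is nondecreasing in each argument and homogeneous of degree one. Put $L=P_1(s)/P_0(s)$. Stopping with verdict 1 is optimal exactly when $F_v(1,L)$ reaches its upper bound $w_0y_0(v)$, and this persists as $L$ increases. Likewise, optimality of stopping with verdict 0 persists as $L$ decreases. Each mixed choice therefore has a best reply that is a Wald rule, and we may restrict the minimizer to Wald rules from the start. ■

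The bound (4) involves only one path at a time. This addresses the correlations between siblings that were raised in [FP91].

**Corollary 6** *Let the evaluations have any joint law under which each path, taken alone, has the law of Definition 3. The rule of Theorem 5 still has risk at most $U$. Thus dependence between lines raises the optimal risk by a factor of at most $2k+2$.*

We also obtain an explicit bound that does not depend on who moves where.

**Corollary 7** *Assume $p$-noise and $w_0=w_1=1$. If a set $C$ of nodes meets every root-to-leaf path exactly once, then*

$$R_{\rm line}\le\Big(\sum_{v\in C}\big(4p(1-p)\big)^{|v|+1}\Big)^{1/2}.$$

**Proof:** Bound the minimum in (3) by the geometric mean, and sum over the records at nodes of $C$. This gives

$$\nu(\emptyset)\le\sum_{v\in C}\sqrt{y_0(v)y_1(v)}\,\big(4p(1-p)\big)^{(|v|+1)/2}.$$

The product $y_0(v)y_1(v)$ is the probability that a descent following the plan passes through $v$. These products sum to 1 over $C$. Apply Cauchy–Schwarz. ■

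### 3.2 A Nearly Optimal Algorithm for Game III

The number of records can be exponential in $n$. Under $p$-noise, however, the rule needs only the statistic of [FP91], namely the number $f$ of 1's observed on the path. A record at $v$ with count $f$ has probabilities

$$P_0(v,f)=p^f(1-p)^{|v|+1-f},\qquad P_1(v,f)=(1-p)^fp^{|v|+1-f}.$$

Treat $\emptyset$ as an unowned parent of the root, of depth $-1$. For $0\le f\le|v|+1$, introduce variables $g_0(v,f),g_1(v,f),g_*(v,f)\ge0$. They correspond to the actions "stop with 0", "stop with 1" and "continue". Write $g$ for their sum, and read variables out of range as zero. Put

$$h_i(v)=\sum_fP_i(v,f)\,g_{1-i}(v,f).$$

With further variables $m_i(v)$, consider the linear program that minimizes $w_0m_0(\emptyset)+w_1m_1(\emptyset)$ subject to

$$\begin{aligned}
&g(\emptyset,0)=1,\\
&g_*(v,f)=0&&\text{if }v\text{ is a leaf},\\
&g(u,f)=g_*(v,f)+g_*(v,f-1)&&\text{for each child }u\text{ of }v,\\
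&m_i(v)\ge h_i(v)+m_i(u)&&\text{for each child }u\text{, if }i\text{ owns }v,\\
&m_i(v)\ge h_i(v)+\textstyle\sum_um_i(u)&&\text{if }i\text{ does not own }v.
\end{aligned}\tag{6}$$

> **ALGORITHM $C_1$**
>
> **Input:** a tree $T$ with its owners, the error probability $p$, the costs $w_0,w_1$, and a view $\theta$.
>
> **Output:** 0 or 1.
>
> **Description:**
>
> *Step 0:* Solve (6). This step does not use $\theta$.
>
> *Step 1:* Work down from $\emptyset$, keeping the count $f$. At node $v$, take action $j$ with probability $g_j(v,f)/g(v,f)$. Visit the children of $v$ only if the action is "continue".
>
> *Step 2:* Apply min-max to the verdicts at the stopping nodes, and output the result.

Figure 1: A line rule for Game III under $p$-noise.

**Theorem 8** *Under $p$-noise, algorithm $C_1$ has risk at most $U\le(2k+2)R$. For rational $p$ and costs, Step 0 takes polynomial time. Steps 1 and 2 take $O(n)$ arithmetic operations and random choices.*

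**Proof:** For any random stopping rule, let $g_j(v,f)$ be the expected number of records at $v$ with count $f$ that are reached and receive action $j$. These numbers satisfy the equalities in (6). Given them, the least feasible $m_i(\emptyset)$ is the maximum over $i$-strategies $S$ of $\sum_{v\in S\cup\{\emptyset\}}h_i(v)$. The objective is then the largest expected payoff (4). By the proof of Theorem 5, the optimum is at most $U$.

Conversely, $C_1$ is a random stopping rule, since its actions can be drawn in advance for all pairs $(v,f)$. By induction on depth, its expected numbers of records are the $g_j(v,f)$ found in Step 0. In particular, it never reaches a pair with $g(v,f)=0$. Its risk is therefore at most the optimum.

The program has $O(n(k+1))$ variables and constraints, with coefficients of polynomial length. Steps 1 and 2 each visit a node at most once. ■

## 4 Game IV: Name the Winner against an Adaptive Nature

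In a real game, the features that determine the evaluation of a position also shape the play that follows it. It is therefore natural to let the lower levels of the game depend on the evaluations of the upper levels.

**Game IV:** Nature fixes a value and builds a proper labelling with that value, level by level. After she labels a level, its evaluations are drawn as in Definition 3. She may consult them in labelling all later levels. The player sees the whole view and must name the value.

Let $R^*$ and $R^*_{\rm line}$ be the least worst-case risks of rules and of line rules in this game. Nature may ignore the evaluations, so the risk of a rule in Game IV is at least its risk in Game III.

### 4.1 A Maximal Inequality

To remove the dependence on depth, we replace the union bound (4) by an inequality that controls all paths at once.

**Lemma 9** *Let $(\xi_v)_{v\in T}$ be finitely-valued random variables generated from the root down, so that their joint law is the product of the conditional laws of each $\xi_v$ given the variables at its proper ancestors. Let $\mathcal F_v$ be generated by the variables on the path to $v$, inclusive. For every real function $Z$ of all the variables and every $t>0$,*

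$$\mathbf{prob}\big[\,\mathbf E[Z\mid\mathcal F_v]\ge t\text{ for some }v\,\big]\le\frac{2\,\mathbf E[Z^2]}{t^2}.$$

**Proof:** By scaling, take $t=1$. By adding a new root with a constant variable, assume that the field at the root is trivial.

On the convex set $\{(D,Q):Q\ge D^2\}$, define

$$G(D,Q)=\begin{cases}\exp(2-2Q/D^2)&\text{if }D>0,\\0&\text{if }D\le0.\end{cases}$$

We claim that $G$ is convex. For $D>0$, put $\eta=2Q/D^2\ge2$. Then

$$G_{QQ}=\frac{4G}{D^4},\qquad G_{DD}=\frac{(4\eta^2-6\eta)G}{D^2},\qquad G_{DQ}=-\frac{4(\eta-1)G}{D^3}.$$

The Hessian has determinant $8(\eta-2)G^2/D^6\ge0$, so it is positive semidefinite. The function $G$ is smooth across $D=0$ where $Q>0$, and it is continuous along every segment that ends at the origin. It is therefore convex along every segment.

Let $Z_v$ be the conditional expectation of $Z$ given $\mathcal F_v$ and all variables in the subtree of $v$. Put

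$$D_v=1-\mathbf E[Z\mid\mathcal F_v],\qquad Q_v=\mathbf E[(1-Z_v)^2\mid\mathcal F_v]=D_v^2+\mathbf{Var}[Z_v\mid\mathcal F_v].$$

For a child $u$ of $v$, we have

$$\mathbf E[D_u\mid\mathcal F_v]=D_v,\qquad\mathbf E[Q_u\mid\mathcal F_v]=D_v^2+\mathbf{Var}[Z_u\mid\mathcal F_v].\tag{7}$$

Given $\mathcal F_v$, the subtrees of the children are independent. The centered variables $Z_u$ are thus projections of the centered $Z_v$ onto orthogonal subspaces. Bessel's inequality gives

$$\sum_u\mathbf{Var}[Z_u\mid\mathcal F_v]\le\mathbf{Var}[Z_v\mid\mathcal F_v].\tag{8}$$

Let $H_v$ be the conditional probability, given $\mathcal F_v$, that $D_{v'}>0$ for all $v'$ in the subtree of $v$, including $v$. We show by induction from the leaves that $H_v\ge G(D_v,Q_v)$. This is clear if $D_v\le0$. If $D_v>0$, then conditional independence, Jensen's inequality, (7) and (8) give

$$H_v=\prod_u\mathbf E[H_u\mid\mathcal F_v]\ \ge\ \prod_u\exp\Big(-\frac{2\,\mathbf{Var}[Z_u\mid\mathcal F_v]}{D_v^2}\Big)\ \ge\ G(D_v,Q_v).$$

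At a leaf, the products are empty.

Let $\bar z=\mathbf E[Z]$. If $\bar z\ge1$, the lemma is trivial. Otherwise, put $\rho=\mathbf{Var}[Z]/(1-\bar z)^2$. The bound at the root shows that the probability in question is at most

$$1-e^{-2\rho}\ \le\ \frac{2\rho}{1+\rho}\ \le\ 2\big(\bar z^2+\rho(1-\bar z)^2\big)=2\,\mathbf E[Z^2].$$

The first inequality is $e^{-2\rho}\ge(1-\rho)/(1+\rho)$. The second holds because the minimum of $z^2+\rho(1-z)^2$ over real $z$ is $\rho/(1+\rho)$. ■

### 4.2 Probabilistic Analysis of Game IV

Call a plan *positive* if all its probabilities are positive. Define the *capacity*

$$\mathrm{Cap}=\sup_{a,\mu}\frac1{\mathcal E(a,\mu)},$$

where $a$ ranges over positive plans, blind or not.

We use line rules that give each complete record $r$ the verdict 1 with some probability $q(r)$, independently. Given $a$ and $q$, define numbers $e_i$ as follows. For a complete record, $e_0(r)=q(r)$ and $e_1(r)=1-q(r)$. For $r=(v,x)$ with $v$ internal, and a child $u$ of $v$, put

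$$e_i(r,u)=\sum_{z\in\mathcal X}K_u^i(z\mid x)\,e_i\big((u,xz)\big),$$

$$e_i(r)=\begin{cases}\sum_ua_r(u)\,e_i(r,u)&\text{if }o(v)=i,\\[2pt]1-\prod_u\big(1-e_i(r,u)\big)&\text{otherwise.}\end{cases}\tag{9}$$

Let $e_i(\emptyset)$ be the average of $e_i$ over the records at the root, with weights $P_i$. Then $e_i(\emptyset)$ is the probability under $\mathbf{prob}_i$ that $A_r$ occurs for some complete record $r$ with verdict $1-i$.

Given $a$ and $\mu$, define for each complete record

$$M_i(r)=\frac{\mathbf E_i[Z_i\mid A_r]}{w_i\,\mathcal E(a,\mu)}.$$

This number serves as the evidence that $r$ provides against the value $i$.

**Lemma 10** *Let $a$ be positive, and let $\mu$ minimize $\mathcal E(a,\cdot)$. Suppose that $q(r)=1$ whenever $M_0(r)>M_1(r)$, and that $q(r)=0$ whenever $M_0(r)<M_1(r)$. Then*

$$\sum_iw_ie_i(\emptyset)\le\frac8{\mathcal E(a,\mu)}.$$

**Proof:** Write $\mathcal E=\mathcal E(a,\mu)$. By (1), the energy is a quadratic form in $\mu$, and its partial derivative with respect to $\mu(r)$ is $2\mathcal E\cdot(M_0(r)+M_1(r))$. The $\mu$-average of these derivatives is $2\mathcal E$. At a minimum over probability distributions, no derivative is below this average. Hence $M_0(r)+M_1(r)\ge1$ for every complete $r$. It follows that $r$ can receive the verdict $1-i$ only if $M_i(r)\ge1/2$.

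Apply Lemma 9 under $\mathbf{prob}_i$. Let $\xi_v$ consist of the label of $v$, its evaluation, and the child drawn at $v$, if any. For a complete record $r$ at a leaf $\ell$, the event $A_r$ is an atom of $\mathcal F_\ell$. Taking $Z=Z_i/(w_i\mathcal E)$ and $t=1/2$, we get

$$e_i(\emptyset)\le\frac{8\,\mathbf E_i[Z_i^2]}{w_i^2\mathcal E^2}.$$

Multiply by $w_i$ and add. ■

Lemma 10 protects the player against only one plan. We say that $a$ is *greedy* for $q$ if $e_i(r)=\max_ue_i(r,u)$ whenever $i$ owns the node of $r$. Protection against a greedy plan is enough.

**Lemma 11** *If $a$ is greedy for $q$, then the line rule $q$ has risk at most $\sum_iw_ie_i(\emptyset)$ in Game IV.*

**Proof:** Let Nature play in any way with value $i$. Let $S$ be the $i$-strategy that takes the leftmost child labelled $i$ at each of its nodes owned by $i$. All of $S$ is labelled $i$, and the nodes of $S$ on a level are known as soon as that level is labelled.

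Let $r_v$ be the observed record of $v$. Let $Y_t$ be the product of $1-e_i(r_v)$ over the nodes of $S$ of depth $t$ and the leaves of $S$ of smaller depth.

Condition on the labels down to level $t+1$ and the evaluations down to level $t$. The evaluations on level $t+1$ are then independent. For an internal node $v\in S$ of depth $t$, the product of the factors of its children in $S$ has expectation

$$\prod_{u}\big(1-e_i(r_v,u)\big)\ge1-e_i(r_v),$$

by (9) and greediness. Thus $\mathbf E[Y_{t+1}]\ge\mathbf E[Y_t]$, and so $\mathbf E[Y_k]\ge\mathbf E[Y_0]=1-e_i(\emptyset)$. But $\mathbf E[Y_k]$ is the probability that all leaves of $S$ receive the verdict $i$. Lemma 1 completes the proof. ■

It remains to satisfy the hypotheses of both lemmas at once.

**Theorem 12** *In Game IV, for every tree, all channels and all costs,*

$$\mathrm{Cap}\ \le\ R^*\ \le\ R^*_{\rm line}\ \le\ 8\,\mathrm{Cap}.$$

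**Proof:** Nature can carry out the experiment of any plan, so the lower bound follows from Lemma 3.

For the upper bound, fix a small $\varepsilon>0$. Consider the compact convex set of triples $(a,\mu,q)$ in which every probability of $a$ is at least $\varepsilon$. Map each triple to the set of all $(a',\mu',q')$ in this set that satisfy the following conditions.

1. The distribution $\mu'$ minimizes $\mathcal E(a,\cdot)$.
2. Each $q'(r)\in[0,1]$ maximizes $q'(r)(M_0(r)-M_1(r))$, where $M_0$ and $M_1$ are computed from $(a,\mu)$.
3. For each $r=(v,x)$ with $v$ internal, $a'_r$ maximizes $\sum_ua'_r(u)\,e_{o(v)}(r,u)$, where $e$ is computed from $(a,q)$.

All the objectives are jointly continuous. The first is convex in $\mu'$, and the others are linear in the primed variable. The map therefore has nonempty convex values and a closed graph. By Kakutani's theorem [Kak41], such a map on a compact convex subset of a Euclidean space has a fixed point.

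At a fixed point, Lemma 10 gives $\sum_iw_ie_i(\emptyset)\le8\,\mathrm{Cap}$. Condition 3 gives $e_i(r)\ge\max_ue_i(r,u)-n\varepsilon$ whenever $i$ owns the node of $r$.

Let $\varepsilon\to0$ along a sequence on which $(a,q)$ converges. The numbers $e_i$ are polynomials in $(a,q)$. Hence the limit satisfies the same bound, and its plan is greedy for its $q$. Apply Lemma 11. ■

### 4.3 Constant Factors in Game III

#### 4.3.1 Level-regular trees

Call a tree *level-regular* if nodes of equal depth have the same number of children, the same owner and the same channel. These may vary arbitrarily from one level to the next. Let $N_i(t)$ be the number of nodes of depth $t$ in an $i$-strategy.

Let $m$ be a probability distribution on sequences of $k+1$ evaluations, and write $m(x)$ also for the probability of a prefix $x$. Put $\chi_i(-1)=0$, and define

$$\chi_i(t)=\sum_{x\in\mathcal X^{t+1}}\frac{m(x)^2}{P_i(x)},\qquad\mathcal E_k(m)=\sum_{i=0}^1\frac1{w_i}\sum_{t=0}^k\frac{\chi_i(t)-\chi_i(t-1)}{N_i(t)}.\tag{10}$$

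By Cauchy–Schwarz, $\chi_i(t)$ is nondecreasing in $t$, so all terms are nonnegative.

**Theorem 13** *On a level-regular tree,*

$$\frac1{\min_m\mathcal E_k(m)}\ \le\ R\ \le\ R_{\rm line}\ \le\ R^*_{\rm line}\ \le\ \frac8{\min_m\mathcal E_k(m)}.$$

**Proof:** Let $a$ be the uniform plan, which is blind and positive. The energy is convex in $\mu$ and invariant under the automorphisms of $T$. It therefore has a minimizer in which the leaf is uniform and independent of the sequence of evaluations.

Consider any $\mu$ of this form, and let $m$ be the law of its sequence. If level $t$ has $n_t$ nodes, then a record $s=(v,x)$ on that level has $\mu(s)=m(x)/n_t$ and $\pi_i(s)=P_i(x)N_i(t)/n_t$. Equation (2) becomes

$$\mathbf E_i[Z_i^2]=\sum_{t<k}\chi_i(t)\Big(\frac1{N_i(t)}-\frac1{N_i(t+1)}\Big)+\frac{\chi_i(k)}{N_i(k)}.$$

Summation by parts gives $\mathcal E(a,\mu)=\mathcal E_k(m)$. The lower bound follows from Lemma 3.

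At the symmetric minimizer, $M_i(r)$ depends only on the sequence of evaluations. We can choose $q$ in Lemma 10 with the same property. Then $e_i(r,u)$ does not depend on $u$, so $a$ is greedy for $q$. Lemmas 10 and 11 give the upper bound. ■

This tells us exactly when looking further ahead can eliminate the error.

**Corollary 14** *Fix an infinite level-regular tree and the costs, and let $R_k$ be the optimal risk in Game III on its truncation at depth $k$. Then $R_k\to0$ if and only if $\lim_k\mathcal E_k(m)=\infty$ for every probability measure $m$ on infinite sequences of evaluations. When this holds, the risk of the best line rule also tends to zero.*

**Proof:** The probability measures on infinite sequences form a compact set, on which the functions $\mathcal E_k$ are continuous and nondecreasing in $k$. If $\min\mathcal E_k\le B$ for all $k$, then the nested compact sets $\{\mathcal E_k\le B\}$ have a common point. Thus the minima stay bounded exactly when some single $m$ has bounded energy. Apply Theorem 13. ■

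For memoryless channels, the rate of decay has a simpler form. Write $K_t^i$ for the channel on level $t$ and $\mathrm{KL}$ for relative entropy. Define

$$J=\min_{m_0,\dots,m_k}\ \max_{i,t}\ \Big(\sum_{j\le t}\mathrm{KL}(m_j\,\|\,K_j^i)-\log N_i(t)\Big),$$

where each $m_j$ is a distribution on $\mathcal X$. The terms with $t=0$ show that $J\ge0$.

**Corollary 15** *Suppose that the tree is level-regular, the channels are memoryless with all probabilities at least $\delta$, and $w_0=w_1=1$. Then*

$$e^{-J-C\sqrt{k+1}}\le R\le R_{\rm line}\le e^{-J},$$

*where $C$ depends only on $\delta$.*

**Proof:** Take a flow of mass $U$, normalize it, and let $m$ be the law of its sequence of evaluations. Summing (3) over level $t$ gives $Um(x)\le N_i(t)P_i(x)$ for every $x\in\mathcal X^{t+1}$. The relative entropy of this prefix law with respect to $P_i$ is therefore at most $\log N_i(t)-\log U$. Since $P_i$ is a product, that relative entropy is at least the sum of the relative entropies of the marginals. Hence $J\le-\log U$.

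Conversely, let $m$ be the product of distributions attaining $J$. Under $m_j$, the variance of $\log(m_j/K_j^i)$ is bounded in terms of $\delta$. By Kolmogorov's inequality, there is a constant $C'$, depending only on $\delta$, and a set of sequences of $m$-measure at least $1/2$ on which every prefix $x\in\mathcal X^{t+1}$ satisfies

$$m(x)\le e^{J+C'\sqrt{k+1}}N_i(t)P_i(x)\qquad(i=0,1).$$

Restrict $m$ to this set, multiply by $e^{-J-C'\sqrt{k+1}}$, and spread the result uniformly over the leaves. This is a flow for the uniform plan, so $U\ge\frac12e^{-J-C'\sqrt{k+1}}$. Theorem 5 gives both bounds. ■

#### 4.3.2 Monotone rules

We return to arbitrary trees. Suppose that $\mathcal X$ is totally ordered. A rule is *monotone* if raising an evaluation never lowers its probability of answering 1. This covers every rule that compares with a threshold a score built by nondecreasing operations, such as maxima, minima, averages, soft maxima and the product rule.

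**Theorem 16** *Let the tree be arbitrary. Suppose that the channels are memoryless and that $K_v^1$ stochastically dominates $K_v^0$ at every node. For every monotone rule $\phi$ there is a deterministic line rule $\psi$ such that, in Game III,*

$$\alpha_0(\psi)\le8\alpha_0(\phi)\quad\text{and}\quad\alpha_1(\psi)\le8\alpha_1(\phi).$$

**Proof:** For a complete record $r=(\ell,x)$, fix the evaluations on the path to be $x$, and draw all others according to the background of $\ell$ from Example 2. Let $\gamma(r)$ be the probability that $\phi$ then answers 1. The rule $\psi$ gives $r$ the verdict 1 exactly when $\gamma(r)\ge1/2$.

Let $\lambda$ have value 0, and let $S$ be a 0-strategy on which it vanishes. Let $\lambda_S$ be 0 on $S$ and 1 elsewhere. This labelling is proper and has value 0. The evaluations on $S$ have the same law under $\lambda_S$ as under $\lambda$.

Let $\ell$ be a leaf of $S$. Its background equals 1 only on subtrees that leave the path at a node of Min, and these lie outside $S$. Off the path, $\lambda_S$ is therefore at least the background of $\ell$.

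Let $Z(\theta)\in[0,1]$ be the probability that $\phi$ answers 1 on view $\theta$. By monotonicity, the conditional expectation of $Z$ under $\lambda_S$, given that $\ell$ has record $r$, is at least $\gamma(r)$. Apply Lemma 9 under $\lambda_S$, with $\xi_v=\theta(v)$ and $t=1/2$. Some leaf of $S$ receives the verdict 1 with probability at most

$$8\,\mathbf E[Z^2]\le8\,\mathbf E[Z]\le8\alpha_0(\phi).$$

Lemma 1 gives the first inequality. The second follows by exchanging the players and using $1-Z$ and $1-\gamma$. ■

## 5 Game V: Choose a Move

Our last game is the two-person form of Game I of [FP91].

**Game V:** The channels are memoryless, and the root belongs to Max and has $b\ge2$ children. Nature fixes a proper labelling of value 1. The player sees a view and must choose a child of the root whose label is 1.

Let $R_{\rm move}$ be the least worst-case probability of failure. For a child $u$ of the root and an integer $t$, let $R_u(t)$ be the optimal risk in Game III on the subtree of $u$, with costs $w_0=2^t$ and $w_1=2^{-t}$. Comparison with the constant rules, and between neighboring costs, gives

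$$R_u(t)\le2^{-|t|},\qquad R_u(t+1)\le2R_u(t).\tag{11}$$

**Lemma 17** *For distinct children $u,v$ and every $t$, we have $R_u(t)R_v(t)\le2R_{\rm move}$.*

**Proof:** By the minimax theorem, there are priors on the labellings of value 0 and of value 1 in the subtree of $u$, with resulting laws $p_u^0,p_u^1$ of the view, such that

$$R_u(t)=\sum_\theta\min\{2^tp_u^0(\theta),\,2^{-t}p_u^1(\theta)\}.$$

The same holds for $v$. Let Nature give $(u,v)$ the values $(1,0)$ or $(0,1)$ with equal probability, draw the two subtrees independently from these priors, and label all other subtrees 0. Every player then fails with probability at least

$$\frac12\sum_{\theta,\theta'}\min\{p_u^1(\theta)p_v^0(\theta'),\ p_u^0(\theta)p_v^1(\theta')\}.$$

Each summand is at least the product of the corresponding summands of $R_u(t)$ and $R_v(t)$. ■

Put $L=\lceil\log_4(1/R_{\rm move})\rceil$ and $\kappa=2k$. If the subtree of each child is level-regular, we may take $\kappa=8$ instead. By Theorem 5 or Theorem 13, for each $u$ and $t$ there is a line rule $\psi_{u,t}$ of risk at most $\kappa R_u(t)$.

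Algorithm $C_2$ runs these rules with independent coins. It gives $u$ as its *score* the largest $t\in[-L,L]$ for which $\psi_{u,t}$ answers 1, or $-L-1$ if there is none. It then chooses a child of highest score.

**Theorem 18** *In Game V, algorithm $C_2$ fails with probability at most $18(b-1)\kappa^2L\,R_{\rm move}$.*

**Proof:** Fix a winning child $u$ and a losing child $v$. Suppose that the score $t$ of $v$ is at least the score of $u$.

If $t=L$, then $\psi_{v,L}$ answers 1. If $t=-L-1$, then $\psi_{u,-L}$ answers 0. By (11), each of these events has probability at most $\kappa4^{-L}\le\kappa R_{\rm move}$.

For each of the other $2L$ values of $t$, the rule $\psi_{v,t}$ answers 1 and $\psi_{u,t+1}$ answers 0. These two events are independent. By (11) and Lemma 17, their joint probability is at most

$$2^{-t}\kappa R_v(t)\cdot2^{t+1}\kappa R_u(t+1)\le8\kappa^2R_{\rm move}.$$

Sum over $t$ and over the at most $b-1$ losing children. ■

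## 6 Conclusions and Future Work

We have determined the optimal worst-case error for naming the winner of a noisy two-person win/loss game. The answer is accurate to a factor $2k+2$ on every tree, and to a factor 8 on level-regular trees or against an adaptive Nature. Two observations follow.

- Shannon's algorithm loses accuracy because it discards the evaluations above the horizon. Once each line is judged on its whole record, no other way of combining lines can improve the error by more than these factors.
- The hard cases on an arbitrary tree are those in which a whole line of play can be relabelled without disturbing its surroundings. The flow $U$ and the capacity measure how much probability such lines can carry.

The main remaining question is whether $R_{\rm line}/R$ is bounded by a constant on all trees in Game III. Under the hypotheses of Theorem 16, a counterexample would need an irregular tree and a rule that sometimes treats a higher evaluation as bad news. It would also be useful to compute the rules of Section 4 efficiently, to remove the extra factors in Theorem 18, and to find the best rule when the player can afford to evaluate only part of the tree.

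## References

[ACHZ08] Ery Arias-Castro, Emmanuel J. Candès, Hannes Helgason, and Ofer Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36:1726–1757, 2008.

[Alt90] Ingo Althöfer. An incremental negamax algorithm. *Artificial Intelligence*, 43:57–65, 1990.

[DL06] Benjamin Doerr and Ulf Lorenz. Error propagation in game trees. *Mathematical Methods of Operations Research*, 64:79–93, 2006.

[FP91] Michael J. Fischer and Sophia A. Paleologou. Decision making in the presence of noise. Technical Report YALEU/DCS/TR-875, Yale University, October 1991.

[Kak41] Shizuo Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459, 1941.

[Lyo92] Russell Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20:2043–2088, 1992.

[Mar98] Philippe Marchal. The best bounds in a theorem of Russell Lyons. *Electronic Communications in Probability*, 3:91–94, 1998.

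[Nau83] Dana S. Nau. Pathology on game trees revisited, and an alternative to minimaxing. *Artificial Intelligence*, 21:221–244, 1983.

[Pea83] Judea Pearl. On the nature of pathology in game searching. *Artificial Intelligence*, 20:427–453, 1983.

[Sha50] Claude E. Shannon. Programming a computer for playing chess. *Philosophical Magazine*, 41:256–275, 1950.

[SW86] Michael Saks and Avi Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. In *Proceedings of the 27th IEEE Symposium on Foundations of Computer Science*, pages 29–38, 1986.

[Wal45] Abraham Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16:117–186, 1945.

[ZWN18] Inon Zuckerman, Brandon Wilson, and Dana S. Nau. Avoiding game-tree pathology in 2-player adversarial search. *Computational Intelligence*, 34, 2018.
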